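\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}
\newcommand\te{\tilde\varepsilon}
\newcommand\sign{\operatorname{sign}}
\newcommand\tr{\operatorname{tr}}
\newcommand\one{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{otheorem}{Theorem - O}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Slowdown and collapse: the two critical radii of\\ the ITKrM algorithm for dictionary learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the convergence radius $1/\sqrt S$ of iterative thresholding and K residual means (ITKrM) can be enlarged when learning $K$ atoms from $S$-sparse signals. For geometric convergence it is optimal. Every admissible dictionary with bounded frame constant has initialisations at distance $\eps$ from which ITKrM needs of order $S\eps^2$ iterations to halve the error, however large the sample. This bound is attained: ITKrM reaches error $\te$ in $O(S\eps^2+\log\te^{-1})$ iterations from every initialisation within a radius of order $1/\sqrt{\log K}$, or $\sqrt{\log(K/S)/\log K}$ for exactly sparse signals. The last radius is optimal as well. A constant factor beyond it, one iteration can send all atoms to essentially the same vector, even for noiseless signals in an orthonormal basis. For large dynamic range we also construct spurious fixed points at the critical distance.
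\end{abstract}

\section{Introduction}

In dictionary learning we observe signals $y_n\in\R^d$ and look for a matrix $\Phi=(\phi_1,\ldots,\phi_K)$ with unit norm columns, the atoms, such that each signal is close to a combination of $S\ll K$ atoms. The algorithms used in practice alternate between sparse approximation and an update of the atoms. Their analysis usually assumes that the signals come from a generating dictionary, and asks how close to it one has to start.

Agarwal et al.\ \cite{agarwal} obtained a radius of order $S^{-2}$ for alternating minimisation, and Arora et al.\ \cite{arora} an inverse logarithmic radius for sparsity levels up to about $\sqrt d$. Schnass \cite{sc15} covered sparsity levels up to $d/\log K$ with two algorithms that combine thresholding with averaging. ITKsM averages signals and converges geometrically within radius $O(1/\sqrt{\log K})$. ITKrM averages residuals and is much better in experiments, but its guarantee only reaches radius $O(1/\sqrt S)$. Schnass suggests that this loss cannot be avoided, since her estimates break down when all atoms are perturbed in a common direction. No lower bound is proved there.

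The closest later result is due to Pali and Schnass \cite{pasc}. They show that one iteration of ITKrM contracts within radius $O(1/\sqrt{\log K})$, provided that the current estimate $\Psi$ has coherence $O(1/\log K)$ and satisfies $\|\Psi\|_{2,2}^2=O(K/(S\log K))$. Under diagonal dominance of $\Phi^\star\Psi$ they get contraction even further out. They leave convergence open, because these properties are not shown to pass to the next iterate. They also describe apparent spurious fixed points with doubled atoms, which lie at constant distance from $\Phi$. For two related algorithms, MOD and ODL, Ruetz and Schnass \cite{rusc} prove convergence within radius $O(1/\log K)$, again with an operator norm condition on the initialisation.

Here we show that ITKrM has two critical radii, and we find the order of both. The first comes from a speed limit: along every trajectory the squared operator norm of the estimate decays at a rate of at most $O(K/S)$ per iteration. Consequently $1/\sqrt S$ is the radius of geometric convergence, and for such convergence the norm condition of \cite{pasc} is necessary up to logarithms. Outside this radius the algorithm slows down but still converges. We prove that $O(S\eps^2+\log\te^{-1})$ iterations suffice, with no assumption on the initialisation other than its distance $\eps$.

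The second radius is where this convergence proof ends. Its factor $\log K$ enters through a union bound, so one might expect it to be removable. We show that it is not. A thresholding error of polynomially small probability can leave residuals which add up to a vector much longer than an atom, and the same vector is then added to every atom.

Section~\ref{sec:not} fixes notation. Section~\ref{sec:in} contains the algorithm, the signal model and the matching bounds on the number of iterations. Section~\ref{sec:out} contains the two examples at the second radius, and Section~\ref{sec:dis} compares the results with earlier work. The auxiliary estimates are proved in the appendix.

\section{Notations and Conventions}\label{sec:not}

We write $M^\star$, $\|M\|_{2,2}$ and $\|M\|_F$ for the transpose, operator norm and Frobenius norm of a matrix. The vectors $e_k$ form the canonical basis, $\one_J=\sum_{k\in J}e_k$, and $\one$ is the all-ones vector. The indicator of an event is $\chi(\cdot)$.

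A \textbf{dictionary} is a $d\times K$ matrix with unit norm columns. The generating dictionary $\Phi$ has \textbf{coherence} $\mu=\max_{j\ne k}|\ip{\phi_j}{\phi_k}|$ and \textbf{upper frame constant} $B\ge\|\Phi\|_{2,2}^2$. Its columns indexed by $I$ form $\Phi_I$. The orthogonal projections onto their span and its complement are $P(\Phi_I)$ and $Q(\Phi_I)$. We call $I$ \textbf{well conditioned} if the spectrum of $\Phi_I^\star\Phi_I$ lies in $[3/4,5/4]$.

The \textbf{distance} $d(\Psi,\Phi)$ is the minimum of $\max_k\|\psi_k-\phi_k\|_2$ over all sign changes and reorderings of $\Psi$. Initialisations are arranged so that they attain this minimum. As in \cite{sc15} we decompose
\[
\psi_k=\alpha_k\phi_k+\omega_kz_k,\qquad \|z_k\|_2=1,\quad z_k\perp\phi_k,\quad \omega_k\ge0 .
\]
If $\alpha_k\ge0$, then $\omega_k^2\le\|\psi_k-\phi_k\|_2^2\le2\omega_k^2$.

Throughout, $p=S/K$, and $I$ is a uniformly random subset of $\{1,\ldots,K\}$ of size $S$. Probability and expectation given $k\in I$ are denoted by $\P_k$ and $\E_k$. For the current estimate $\Psi$ we abbreviate
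\[
Q_I=Q(\Psi_I),\qquad q_k=\E_k(Q_I)\phi_k,\qquad f_k=\E_k\|Q_I\phi_k\|_2^2,\qquad F=\frac1K\sum_k\omega_k^2 .
\]
Since $Q_I$ is an orthogonal projection,
\begin{equation}\label{qf}
q_k\perp\psi_k,\qquad \ip{\phi_k}{q_k}=f_k,\qquad \|q_k\|_2^2\le f_k .
\end{equation}

\section{ITKrM inside the Convergence Radius}\label{sec:in}

\begin{algorithm}[ITKrM, one iteration, \cite{sc15}]
For a dictionary $\Psi$ and signals $y_1,\ldots,y_N$:
\begin{itemize}
\item Let $J_n$ contain the indices of the $S$ largest responses $|\ip{\psi_k}{y_n}|$.
\item Set $\displaystyle\bar\psi_k=\frac1N\sum_n\big[Q(\Psi_{J_n})+P(\psi_k)\big]y_n\cdot\sign(\ip{\psi_k}{y_n})\cdot\chi(k\in J_n)$.
\item Return the atoms $\bar\psi_k/\|\bar\psi_k\|_2$.
\end{itemize}
\end{algorithm}

Ties may be broken by any rule which treats each signal separately. We write $\Psi^{(t)}$ for the estimate after $t$ iterations, each with a fresh batch of $N$ independent signals.

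\subsection{Signal Model}

We use the model of \cite{sc15},
\begin{equation}\label{model}
y=\frac{\Phi x+r}{\sqrt{1+\|r\|_2^2}},\qquad x(k)=\sigma(k)\,c(\pi(k)).
\end{equation}
Here $c$ is a random non-negative, non-increasing sequence of unit norm. The signs $\sigma$ and the permutation $\pi$ are uniform. The noise $r$ is centred and satisfies $\E e^{\ip vr}\le e^{\rho^2\|v\|_2^2/2}$ for all $v$. All four are independent. The generating support is $I=\pi^{-1}(\{1,\ldots,S\})$, and $\|y\|_2\le\sqrt{B+1}$.

The coefficients have absolute gap $\beta_S>0$ and relative gap $\Delta_S>0$ if almost surely
\[
c(S)-c(S+1)\ge\max\{\beta_S,\ \Delta_S\,c(1)\}.
\]
They are \emph{exactly sparse} if $c(S+1)=0$, in which case $1/\Delta_S$ bounds the dynamic range. They are \emph{flat} if in addition $c(1)=c(S)$. We set $\ell_S=\frac12\log(K/S)$ for exactly sparse coefficients and $\ell_S=1$ otherwise. We also need
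\[
\gamma_{1,S}=\E\sum_{k\le S}c(k),\qquad C_r=\E(1+\|r\|_2^2)^{-1/2},\qquad
\kappa=\frac{C_r\gamma_{1,S}}K,\qquad V=\frac{(B+1)p}{\kappa^2}.
\]
Averaging over the signs shows that for any matrix $M_I$ depending only on $I$,
\begin{equation}\label{mean}
\E\big(M_I\,y\,\sigma(k)\,\chi(k\in I)\big)=\kappa\,\E_k(M_I)\phi_k .
\end{equation}
We call $\Phi$ \emph{admissible} if
\begin{equation}\label{adm}
S\le\frac K{98B}\qquad\text{and}\qquad \P_k(I\text{ is not well conditioned})\le\frac1{96}\quad\text{for all }k.
\end{equation}
The first condition is a hypothesis of the ITKrM theorem \cite[Theorem 4.2]{sc15}, and the second is derived from its hypotheses in the proof of \cite[Lemma B.8]{sc15}. Orthonormal bases are admissible for all $S\le K/98$.

In O-notation we regard $B$, $C_r$, $\Delta_S$ and $\beta_S\sqrt S$ as constants, so that $V=O(K)$. We also take target errors to be at least a fixed negative power of $K$.

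\subsection{Convergence Analysis of ITKrM}

\begin{theorem}\label{th:main}
Let $\Phi$ be admissible and let the signals follow \eqref{model}. Fix $0<\te\le\min\{\eps,1/\sqrt S\}$ and $L\ge1$, put $H=\log(10^7KV\te^{-2})$, and assume
\begin{equation}\label{cond}
\beta_S^2\ge72H\max\{\mu^2,\rho^2\},\qquad
\eps\le\min\Big\{\frac1{15},\ \Delta_S\sqrt{\frac{\ell_S}{288BH}}\Big\},\qquad
N\ge10^6\,VL\,\te^{-2}.
\end{equation}
Let $d(\Psi^{(0)},\Phi)\le\eps$ and $T\in\mathbb N$. Except with probability $8KTe^{-L}$, the following hold for all $t\le T$.
\begin{itemize}
\item[(a)] (Speed limit)
\[
\|\Psi^{(t)}\|_{2,2}^2\ \ge\ 0.95\,\|\Psi^{(0)}\|_{2,2}^2-2.2\sqrt B\,\frac KS\,t .
\]
\item[(b)] (Convergence) We have $d(\Psi^{(t)},\Phi)\le2\eps$, and
\[
d(\Psi^{(t)},\Phi)\le\te\qquad\text{whenever}\qquad t\ge2500\,S\eps^2+28\log(\te^{-1}).
\]
\end{itemize}
\end{theorem}

Applying (a) to the common perturbations singled out in \cite{sc15} shows that the term $S\eps^2$ in (b) is needed for every admissible dictionary.

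\begin{corollary}\label{cor:slow}
Under the assumptions of Theorem~\ref{th:main}, let $\eps\ge1/\sqrt S$. There is a dictionary $\Psi^{(0)}$, depending only on $\Phi$ and $\eps$, with $d(\Psi^{(0)},\Phi)\le\eps$ and such that, except with probability $8KSe^{-L}$,
\[
d(\Psi^{(t)},\Phi)\ge\frac\eps2\qquad\text{for all}\qquad t\le\frac{S\eps^2}{4\sqrt B}.
\]
\end{corollary}

We comment on the statements before proving them. The first condition in \eqref{cond} allows sparsity levels up to the order $\min\{\mu^{-2},\rho^{-2}\}/\log K$, and the batch size is $O(K\log K\,\te^{-2})$. Both are of the same order as in \cite[Theorem 4.2]{sc15}. The radius has grown from $1/\sqrt S$ to $1/\sqrt{\log K}$. For exactly sparse coefficients with $S\le K^{1-\delta}$ it is a constant depending on $\delta$.

The lower bound holds for all larger $N$, so additional data do not remove the slowdown. For $S\approx d/\log K$ and $\eps\approx1/\sqrt{\log K}$, ITKrM needs of order $d/\log^2K$ iterations to halve the error. By \cite[Theorem 3.2]{sc15}, ITKsM needs a bounded number. The reason is that a direction shared by many estimated atoms almost lies in the span of a typical set of $S$ of them. It is therefore almost absent from the residuals which should correct it. Without constants, the results read as follows.

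\begin{otheorem}[\bf\ref{th:main}]
Let $S\lesssim\min\{\mu^{-2},\rho^{-2}\}/\log K$ and $N\gtrsim SK\log K$. For $1/\sqrt S\lesssim\eps\lesssim\sqrt{\ell_S/\log K}$, the worst case number of iterations that ITKrM needs to get from distance $\eps$ to distance $1/\sqrt S$ is $\Omega(S\eps^2)$ and $O(S\eps^2+\log S)$. In particular, ITKrM can contract by a fixed factor only on balls of radius $O(1/\sqrt S)$.
\end{otheorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since the algorithm is not a uniform contraction, we cannot iterate a bound on the maximal error. We first show that the squared error of atom $k$ drops by about $f_k$. We then follow the average error, and finally the largest singular value.

Set $\eta=\te/200$. Suppose that the current estimate satisfies
\begin{equation}\label{inv}
\alpha_k>0\qquad\text{and}\qquad\omega_k^2\le2\eps^2\le1/100\qquad\text{for all }k.
\end{equation}
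Then $\|\psi_k-\phi_k\|_2\le2\eps$. By Lemma~\ref{lem:thr} and \eqref{cond}, thresholding fails with probability at most $6Ke^{-H}\le\eta^2/(16V)$. So by Lemma~\ref{lem:conc}, except with probability $8Ke^{-L}$, we have for all $k$
\begin{gather}
\kappa^{-1}\bar\psi_k=\hat\alpha_k\psi_k+q_k+\xi_k,\qquad \xi_k\perp\psi_k,\qquad|\hat\alpha_k-\alpha_k|\le\eta,\qquad\|\xi_k\|_2\le\eta,\label{c1}\\
|\ip{u}{\xi_k}|\le\eta\,\big(\E_k\|Q_Iu\|_2^2\big)^{1/2}+\eta^2\qquad\text{for }u\in\{\phi_k,v\}.\label{c2}
\end{gather}
The unit vector $v$ is chosen in Step 3 and depends only on earlier batches. Steps 1 and 2 show that \eqref{inv} persists as long as \eqref{c1} and \eqref{c2} have held in all previous iterations. By a union bound we may therefore assume that they hold in the first $T$ iterations.

\emph{Step 1: one atom, one iteration.} Primes denote quantities after the iteration. We have $\hat\alpha_k\ge0.99$ and $\lambda:=\alpha_k/\hat\alpha_k\in[0.99,1.01]$. The vector $\phi_k-\alpha_k\psi_k$ has norm $\omega_k$, and $\omega_k'$ is the distance from $\phi_k$ to the line through $\bar\psi_k$. Hence \eqref{qf}, \eqref{c1} and \eqref{c2} give
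\begin{align*}
(\omega_k')^2&\le\|\phi_k-\alpha_k\psi_k-\lambda(q_k+\xi_k)\|_2^2\\
&\le\omega_k^2-2\lambda\big(f_k-\eta\sqrt{f_k}-\eta^2\big)+\lambda^2\big(\sqrt{f_k}+\eta\big)^2\\
&\le\omega_k^2-0.99f_k+4.2\,\eta\sqrt{f_k}+4\eta^2 .
\end{align*}
As $4.2\,\eta\sqrt{f_k}\le0.49f_k+9\eta^2$, we arrive at
\begin{equation}\label{step}
(\omega_k')^2\le\omega_k^2-\tfrac12f_k+13\eta^2 .
\end{equation}
Also $\alpha_k'>0$, because $\kappa^{-1}\ip{\bar\psi_k}{\phi_k}\ge\hat\alpha_k\alpha_k-\eta>0$.

\emph{Step 2: convergence.} Let $T_1=\lceil2500S\eps^2\rceil$. From $\te\le\min\{\eps,1/\sqrt S\}$ we get $13\eta^2T_1\le\eps^2$. Summing \eqref{step} yields
\begin{equation}\label{budget}
\big(\omega_k^{(t)}\big)^2+\frac12\sum_{s<t}f_k^{(s)}\le2\eps^2\qquad\text{for }t\le T_1,
\end{equation}
so \eqref{inv} holds up to time $T_1$. Next we average \eqref{step} over $k$ and use Lemma~\ref{lem:res}(a):
\[
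SF'\le SF-\frac{0.15\,SF}{2+SF}+\frac{13}{40000}\le\max\Big\{SF,\frac1{100}\Big\}-\frac1{2500}.
\]
The second inequality is immediate for $SF\ge1/100$, and for smaller values it follows because the middle expression increases with $SF$. Initially $SF\le S\eps^2$, so $SF\le1/100$ from time $T_1$ on.

From then on Lemma~\ref{lem:res}(b) turns \eqref{step} into $(\omega_k')^2\le\frac{13}{14}\omega_k^2+13\eta^2$. This preserves \eqref{inv} and gives
\[
\big(\omega_k^{(t)}\big)^2\le2\eps^2(13/14)^{t-T_1}+182\eta^2 .
\]
For $t-T_1\ge28\log(\te^{-1})-1$ the right hand side is below $\te^2/2$. This proves (b).

\emph{Step 3: speed limit.} For $t>T_1$ the bound in (a) is negative, because $\|\Psi^{(0)}\|_{2,2}^2\le2B+2K\eps^2$ and $tK/S\ge\max\{98B,2500K\eps^2\}$. So let $t\le T_1$.

We follow rescaled atoms $\tilde\psi_k=\nu_k\psi_k$, defined by $\nu_k^{(0)}=1$ and
\[
\tilde\psi_k'=\tilde\psi_k+\frac{\nu_k}{\hat\alpha_k}(q_k+\xi_k).
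\]
By \eqref{c1} this is a positive multiple of the next atom, and $(\nu_k')^2=\nu_k^2(1+\|q_k+\xi_k\|_2^2/\hat\alpha_k^2)$. By \eqref{qf} and \eqref{budget},
\[
\sum_{s<t}\big\|q_k^{(s)}+\xi_k^{(s)}\big\|_2^2\le8\eps^2+2\eta^2T_1\le0.04 .
\]
Hence $\nu_k^2\le1.05$ and $\nu_k/\hat\alpha_k\le1.04$ throughout.

Let $\Lambda=\|\tilde\Psi\|_{2,2}^2$, let $v$ be a leading left singular vector of $\tilde\Psi$, and put $g=\tilde\Psi^\star v$. Then $\|g\|_2^2=\Lambda$ and $\tilde\Psi g=\Lambda v$. We show that $v$ is almost in the span of $\Psi_I$, by the sampling argument known from low rank approximation \cite{fkv}. The vector $\sum_{k\in I}g(k)\tilde\psi_k$ lies in this span and has mean $p\Lambda v$. By the variance formula for sampling without replacement, its mean squared deviation is at most
\[
p(1-p)\frac K{K-1}\sum_kg(k)^2\nu_k^2\le1.05\,p\Lambda .
\]
Therefore
\begin{equation}\label{span}
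\varphi^2:=\E\|Q_Iv\|_2^2\le\frac{1.05}{p\Lambda}.
\end{equation}
Jensen's inequality and the frame bound give
\[
\sum_k\ip v{q_k}^2\le\sum_k\E_k\ip{Q_Iv}{\phi_k}^2=\frac1p\,\E\|\Phi_I^\star Q_Iv\|_2^2\le\frac{B\varphi^2}p .
\]
Since $\sum_k\E_k\|Q_Iv\|_2^2=K\varphi^2$, the estimate \eqref{c2} gives $(\sum_k\ip v{\xi_k}^2)^{1/2}\le\eta\sqrt K\varphi+\eta^2\sqrt K$. Using \eqref{span}, $\Lambda\le1.05K$ and $\eta\le1/(200\sqrt S)$, we conclude that
\[
\|g\|_2\Big(\sum_k\ip v{q_k+\xi_k}^2\Big)^{1/2}\le\frac{\sqrt{1.05}}p\Big(\sqrt B+\frac1{200}+\frac1{40000}\Big)\le\frac{1.03\sqrt B}p .
\]
Consequently
\[
\Lambda'\ge\|(\tilde\Psi')^\star v\|_2^2\ge\Lambda-2\cdot1.04\cdot1.03\,\sqrt B/p\ge\Lambda-2.2\sqrt B/p .
\]
Summing over the iterations and using $\|\Psi^{(t)}\|_{2,2}^2\ge\Lambda^{(t)}/1.05$ proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Take a unit vector $v$ that is not parallel to any atom. Let $z_k=\pm Q(\phi_k)v/\|Q(\phi_k)v\|_2$, with the plus sign exactly when $\ip{\phi_k}v\ge0$. Set $\psi_k^{(0)}=\alpha\phi_k+\omega z_k$, where $\alpha=1-\eps^2/2$ and $\omega^2=1-\alpha^2\ge0.99\eps^2$. Since $\alpha\ge\omega$,
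\[
|\ip{\psi_k^{(0)}}v|=\alpha|\ip{\phi_k}v|+\omega\|Q(\phi_k)v\|_2\ge\omega ,
\]
so $\|\Psi^{(0)}\|_{2,2}^2\ge0.99K\eps^2$. For $t\le S\eps^2/(4\sqrt B)$, part (a) gives $\|\Psi^{(t)}\|_{2,2}^2\ge0.39K\eps^2$. Every dictionary satisfies $\|\Psi\|_{2,2}\le\sqrt B+\sqrt K\,d(\Psi,\Phi)$. Hence $d(\Psi^{(t)},\Phi)\ge0.62\eps-(98S)^{-1/2}\ge\eps/2$.
\end{proof}

\section{ITKrM outside the Convergence Radius}\label{sec:out}

In this section $\Phi$ is the canonical basis of $\R^K$ and there is no noise, so the failures cannot be attributed to coherence or overcompleteness. For exactly sparse coefficients Theorem~\ref{th:main} provides a radius of order $\Delta_S\sqrt{\log(K/S)/\log K}$.

\subsection{Collapse in One Iteration}

\begin{theorem}\label{th:collapse}
Let $S$ be even with $8K^{11/12}\le S\le K/98$, and let $K^{-1/8}\le\Delta\le1$. Let $c$ be proportional to the sequence with $S/2$ entries equal to $1$, $S/2$ entries equal to $\Delta$, and zeros otherwise, so that $\Delta_S=\Delta$. There are a dictionary $\Psi^{(0)}$ with
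\[
d(\Psi^{(0)},\Phi)\le5\Delta\sqrt{\frac{\log(K/S)}{\log K}}
\]
and a unit vector $u$ with $\|u\|_\infty\le\sqrt{2/K}$ such that for $L\ge1$ and every $N\ge KL$, except with probability $2Ke^{-L}$,
\[
\|\psi_k^{(1)}-u\|_2\le K^{-1/8}\qquad\text{for all }k .
\]
\end{theorem}

So after one iteration every estimated atom is almost orthogonal to every generating atom, and the distance is $\sqrt2-o(1)$. For flat coefficients the initial distance is $O(\sqrt{\log\log K/\log K})$ if $S\approx K/\log K$, and $O(1/\sqrt{\log K})$ if $S$ is proportional to $K$. The lower bound on $S$ loses nothing in the flat case, since for smaller $S$ the radius in Theorem~\ref{th:main} is already of constant order. Combining the two theorems gives the following statement.

\begin{otheorem}[\bf\ref{th:collapse}]
Consider flat, noiseless signals in an orthonormal basis, any $S\le K/98$, and sufficiently large batches. The largest radius from which ITKrM converges without leaving the ball of radius $1$ around $\Phi$ is of order $\sqrt{\log(K/S)/\log K}$.
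\end{otheorem}

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
We perturb almost all atoms by the same $m$-sparse vector. Its size is chosen so that thresholding fails only if the $m$ corresponding coefficients are all maximal and of equal sign. A common scaling of the signals does not affect the algorithm, so we take $y=x$ with entries in $\{0,\pm\Delta,\pm1\}$.

\emph{Step 1: the dictionary.} Put $z=\log K/(4\log(8/p))\ge3$ and $m=\lfloor z\rfloor-2$. Then
\[
z/4\le m\le S/4\qquad\text{and}\qquad(p/8)^{m+2}\ge K^{-1/4}.
\]
Let $C=\{1,\ldots,m\}$, let $A$ be its complement, and set $g=\ip{\one_C}x$ and $\mathcal F=\{|g|=m\}$. Since $g$ takes finitely many values, we can choose $\tau$ slightly above $\Delta/(2m)$ such that
\[
\tau|g|<\Delta/2\ \text{ outside }\mathcal F,\qquad \Delta/2<\tau m<\Delta,\qquad\text{and}\quad\tau m<1/2\ \text{ if }\Delta<1 .
\]
With $\alpha=(1+m\tau^2)^{-1/2}$ define $\Psi=\Psi^{(0)}$ by
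\[
\psi_k=e_k\quad(k\in C),\qquad\qquad\psi_k=\alpha(e_k+\tau\one_C)\quad(k\in A).
\]
Then $d(\Psi,\Phi)\le\tau\sqrt m\le\Delta/\sqrt m\le4\Delta\sqrt{\log(8/p)/\log K}$. Because $p\le1/98$, this implies the stated bound.

\emph{Step 2: the residuals.} For $k\in A$ the response is $\alpha|x(k)+\tau g|$. Outside $\mathcal F$ all responses on $I$ exceed $\alpha\Delta/2$ and all others are smaller, so thresholding finds the support and the signs.

On $\mathcal F$ we have $C\subseteq I$, and every index outside $I$ has response $\alpha\tau m$. The indices in
\[
D=\{k\in A:\ x(k)\sign(g)=-\Delta\}
\]
have a strictly smaller response. The other indices in $I$ have a strictly larger response and the correct sign. So the selected set $J$ consists of $I\setminus D$ and $|D|$ indices outside $I$. Since $C\subseteq J$, the atoms $\Psi_J$ span the same space as $\Phi_J$, and
\[
Q(\Psi_J)x=-\Delta\sign(g)\one_D .
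\]
For the same reason $Q_Ix=0$ on $\mathcal F$. With $s_k=\sign(g)\sign(\ip{\psi_k}x)\chi(k\in J)$ we therefore have
\begin{equation}\label{split}
\E\bar\psi_k=\E\big(|\ip{\psi_k}x|\chi(k\in J)\big)\psi_k+\E\big(Q_Ix\,\sigma(k)\chi(k\in I)\big)-\Delta\,\P(\mathcal F)\,\E(s_k\one_D\mid\mathcal F).
\end{equation}
The first term has norm at most $(\E\ip{\psi_k}x^2)^{1/2}\le\sqrt p$. By \eqref{mean} the second equals $\E|x(k)|\,q_k$, so it has norm at most $p$.

\emph{Step 3: the third term dominates.} Given $\mathcal F$, exactly $n$ coefficients in $A$ have modulus $\Delta$, where $n=S/2$ if $\Delta<1$ and $n=S-m$ if $\Delta=1$. Their positions and signs are uniform. Thus
\[
\E(\one_D\mid\mathcal F)=a\one_A,\qquad a=\frac n{2(K-m)}\in[p/4,\,p].
\]
The entries of $\one_D$ on $A$ are exchangeable, with variance $a-a^2$ and a common covariance in $[-a^2,0]$. Their covariance matrix therefore has norm at most $a$. As $|s_k|\le1$, the Cauchy-Schwarz inequality gives
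\[
\|\E(s_k\one_D\mid\mathcal F)-ab_k\one_A\|_2\le\sqrt a\le\sqrt p,\qquad\text{where } b_k=\E(s_k\mid\mathcal F).
\]
We claim that $b_k\ge a$. For $k\in C$ we have $s_k=1$. For $k\in A$ we have $s_k=1$ if $x(k)\sign(g)=\Delta$, which has conditional probability $a$. If $x(k)=0$ or $k\in D$, then $s_k\ge0$. In the remaining case $|x(k)|=1>\Delta$ we have $s_k=x(k)\sign(g)$, which has mean zero. This proves the claim.

The summands of $\bar\psi_k$ have norm at most $\sqrt S$. By Theorem~\ref{th:bern} and $N\ge KL$, we get $\|\bar\psi_k-\E\bar\psi_k\|_2\le4\sqrt p$ for all $k$, except with probability $2Ke^{-L}$. Setting $u=-\one_A/\sqrt{K-m}$, we obtain from \eqref{split}
\[
\|\bar\psi_k-M_ku\|_2\le7\sqrt p\le1,\qquad M_k=\Delta\,\P(\mathcal F)\,ab_k\sqrt{K-m}.
\]
Finally
\[
\P(\mathcal F)\ge2\prod_{i=0}^{m-1}\frac{S/2-i}{2(K-i)}\ge2(p/8)^m,
\]
so $M_k\ge4\Delta(p/8)^{m+2}\sqrt K\ge4K^{1/8}$. After normalisation, $\|\psi_k^{(1)}-u\|_2\le2/M_k\le K^{-1/8}$.
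\end{proof}

The collapse is caused by the use of residuals. If we average signals instead, then by Cauchy-Schwarz the event $\mathcal F$ changes the oracle mean $\E|x(k)|\,e_k$ by at most $2\sqrt{p\,\P(\mathcal F)}$. Since $\P(\mathcal F)\le p^m$ and $\E|x(k)|\ge p/2$, the expected ITKsM update from the same initialisation has relative error at most $4p^{(m-1)/2}$.

\subsection{Spurious Fixed Points}

Theorem~\ref{th:collapse} does not exclude that the iterates return to $\Phi$ later. For large dynamic range we can show that allowing more iterations does not enlarge the radius.

\begin{theorem}\label{th:fix}
Fix $a\in(0,1/4]$ and let $K=100S$ be sufficiently large. There are a coefficient distribution with relative gap $\Delta_S=(1-o(1))K^{-a}$ and a dictionary $\Psi$ with
\[
d(\Psi,\Phi)=(5+o(1))\frac{\Delta_S}{\sqrt{a\log K}}
\]
such that $\E\bar\psi_k$ is a positive multiple of $\psi_k$ for every $k$. Moreover, if $\Psi^{(0)}=\Psi$, then for every fixed $t$ we have $\Psi^{(t)}\to\Psi$ in probability as $N\to\infty$.
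\end{theorem}

For these signals Theorem~\ref{th:main} gives convergence within a radius of order $\Delta_S/\sqrt{\log K}$. So the dependence on the gap and the logarithm are simultaneously sharp.

\begin{proof}
By symmetry the fixed point condition reduces to one scalar equation. We find two coefficient sequences for which its left hand side has opposite signs, and then mix them.

\emph{Step 1: a scalar equation.} Let $\Delta=K^{-a}$, choose $\ell$ within $1/K$ of $\sqrt{a\log K}$, and set
\[
\psi_k=\frac{e_k+s\one}{\|e_k+s\one\|_2},\qquad s=-\frac{\Delta}{2\ell\sqrt S}.
\]
The distance to $\Phi$ is $(1+o(1))|s|\sqrt K$, as claimed. Since $sS\to-\infty$, the matrix $\Psi$ is invertible and $\varrho:=(1+sS)/(1+sK)\to1/100$.

For a signal $x$ with selected set $J$ write
\[
R=Q(\Psi_J)x,\qquad X=\ip\one x,\qquad X_J=\ip{\one_J}x,\qquad\Sigma=\sum_{k\in J}\sign\ip{\psi_k}x .
\]
Suppose there are no ties in the selection. By permutation invariance, the vector $\E(R\sign(\ip{\psi_k}x)\chi(k\in J))$ lies in the span of $\psi_k$ and $\one$, and its inner product with $\one$ does not depend on $k$. It is also orthogonal to $\psi_k$. Hence $\Psi$ is a fixed point of the expected update if $\E(\Sigma\ip\one R)=0$.

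The span of $\Psi_J$ is the orthogonal sum of the zero-sum vectors supported on $J$ and the line through $w=\one_J+sS\one$. Here $\|w\|_2^2=S(1+2sS+s^2SK)$ does not depend on $J$, and
\[
\ip\one R=X-\frac{\ip\one w\ip wx}{\|w\|_2^2}=\frac S{\|w\|_2^2}\big[(1+sS)X-(1+sK)X_J\big].
\]
So it suffices to have
\[
G:=\E\big(\Sigma\,(X_J-\varrho X)\big)=0 .
\]

\emph{Step 2: two sequences.} Let $M=\lfloor\sqrt S/\Delta\rfloor=o(S)$. The sequence $c_1$ has $S$ entries equal to $1$. The sequence $c_2$ has $S-M$ entries equal to $1$ and $M$ entries equal to $\Delta$. All other entries are zero. We fix $\ell$ so that neither $\ell\sqrt S$ nor $\ell\sqrt S/\Delta$ is a possible value of $|X|$.

The responses are proportional to $|x(k)+sX|$. Put $h=-\sign(X)$. A non-zero coefficient is dropped exactly if it has sign $-h$ and modulus below $2|sX|=\Delta|X|/(\ell\sqrt S)$. It is then replaced by a zero coefficient, which receives the sign $h$. The other non-zero coefficients keep their signs. In particular $\Sigma$ and $X_J$ do not depend on the tie breaking, and $|\Sigma(X_J-\varrho X)|\le2S^2$.

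For $c_1$, Hoeffding's inequality bounds the probability of any drop by $2\exp(-\ell^2/(2\Delta^2))=o(S^{-2})$. Without drops $\Sigma=X_J=X$, so $G(c_1)=(1-\varrho)S+o(1)>0$.

For $c_2$, let $X_1$ be the sum of the coefficients of modulus $1$. The event $|X_1|>M/2$ has probability at most $2\exp(-M^2/(8S))=o(S^{-2})$, so we may discard it. Outside it we have $|X|<\ell\sqrt S/\Delta$, and no large coefficient is dropped. If $|X|<\ell\sqrt S$, thresholding succeeds, and by Cauchy-Schwarz these signals contribute at most $S$ to $G$. If $|X|>\ell\sqrt S$, then
\[
h\Sigma=hX_1+M\ge M/2,\qquad h(X_J-\varrho X)\le-(1-\varrho)|X|+\Delta M\le-2\sqrt S
\]
for large $K$. By the symmetry of $X-X_1$ and the Berry-Esseen theorem, whose error term here is $O(S^{-1/2})$,
\[
\P(|X|>\ell\sqrt S)\ge\P(X_1>\ell\sqrt S)=K^{-a/2+o(1)} .
\]
Thus $G(c_2)\le S-M\sqrt S\,K^{-a/2+o(1)}+o(1)=S\,(1-K^{a/2+o(1)})<0$.

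\emph{Step 3: removing ties and mixing.} In both sequences replace the zeros by $(K-S)\zeta,\ldots,2\zeta,\zeta$. For sufficiently small $\zeta>0$ the same coefficients are dropped, their replacements are unique, and all selected responses are non-zero. The value of $\Sigma$ is unchanged, while $X$ and $X_J$ change by at most $\zeta K^2$. So the signs of $G(c_1)$ and $G(c_2)$ persist. They are also unaffected by normalising the sequences. A suitable mixture of the two normalised sequences therefore has $G=0$ and relative gap $\Delta-(K-S)\zeta$.

This distribution produces finitely many signals. For each of them the selected set and its signs are constant on a neighbourhood of $\Psi$, and the projections are continuous there. The last claim follows from the law of large numbers, by induction on $t$.
\end{proof}

\section{Discussion}\label{sec:dis}

The obstruction suggested in \cite{sc15} is real, but between the two radii it affects only the speed of ITKrM. Table~\ref{tab} summarises the picture. In particular, the proposal in \cite{sc15} to begin with a few iterations of ITKsM saves a number of iterations that can be nearly linear in the dimension. Our examples do not conflict with the good behaviour observed there for random perturbations, since all of them perturb the atoms in a common direction.

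\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
&distance $\eps$&initialisation&behaviour of ITKrM\\\hline
\cite{sc15}&$S^{-1/2}$&any&geometric convergence\\
\cite{pasc}&$(\log K)^{-1/2}$&incoherent, small norm&one contracting step\\
Theorem~\ref{th:main}&$\Delta_S(\ell_S/\log K)^{1/2}$&any&$O(S\eps^2+\log\te^{-1})$ iterations\\
Corollary~\ref{cor:slow}&between the two radii&worst case&$\Omega(S\eps^2)$ iterations\\
Theorem~\ref{th:collapse}&$\Delta_S(\ell_S/\log K)^{1/2}$&worst case&collapse of all atoms\\
Theorem~\ref{th:fix}&$\Delta_S(\log K)^{-1/2}$&worst case, $\Delta_S\approx K^{-a}$&spurious fixed point
\end{tabular}
\caption{Local results for ITKrM. Distances are given up to constant factors.}\label{tab}
\end{table}

Several questions remain open. We have not determined the optimal dependence on $B$, and the examples in Section~\ref{sec:out} are proved only for orthonormal bases of very large dimension. We make no claim that the fixed point in Theorem~\ref{th:fix} is stable. Finally, for flat coefficients we do not know whether there are initialisations at distance $o(1)$ from which ITKrM never reaches the generating dictionary.

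\appendix
\section{Probability Estimates \& Technicalities}

\begin{theorem}[Vector Bernstein, \cite{pinelis}]\label{th:bern}
Let $Z_1,\ldots,Z_N$ be independent copies of a random vector $Z$ with $\|Z\|_2\le M$ and $\E\|Z\|_2^2\le s^2$. Then for all $t>0$,
\[
\P\Big(\Big\|\sum_n(Z_n-\E Z)\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{t^2}{2Ns^2+4Mt/3}\Big).
\]
In particular $\|\frac1N\sum_nZ_n-\E Z\|_2\le2s\sqrt{L/N}+2ML/N$, except with probability $2e^{-L}$.
\end{theorem}

We say that thresholding \emph{fails} for a signal unless it selects $I$ and $\sign\ip{\psi_k}y=\sigma(k)$ for all $k\in I$. The next two lemmas follow the strategy of \cite{sc15}, which compares thresholding with an oracle that knows the support and the signs. The gain $\ell_S$ reflects the small subgaussian constant of a rare Bernoulli variable, compare \cite{kesa}.

\begin{lemma}\label{lem:thr}
If $p\le1/98$ and $\max_k\|\psi_k-\phi_k\|_2\le\eps$, then thresholding fails with probability at most
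\[
4K\exp\Big(-\frac{\beta_S^2}{72\max\{\mu^2,\rho^2\}}\Big)+2K\exp\Big(-\frac{\ell_S\Delta_S^2}{72B\eps^2}\Big).
\]
\end{lemma}

\begin{proof}
Condition on $c$ and write
\[
\ip{\psi_k}{\Phi x+r}-x(k)=\sum_{j\ne k}\ip{\phi_k}{\phi_j}x(j)+\ip{\psi_k}r+\sum_ja_jx(j),\qquad a_j=\ip{\psi_k-\phi_k}{\phi_j}.
\]
Thresholding succeeds if for all $k$ each of the three terms has modulus below $(c(S)-c(S+1))/6$. We have $\sum_ja_j^2\le B\eps^2$, so the terms are subgaussian with variance proxies $\mu^2$, $\rho^2$ and $c(1)^2B\eps^2$. A union bound gives the claim for $\ell_S=1$.

For exactly sparse coefficients we improve the third proxy. Expanding the product and using $\P(J\subseteq I)\le p^{|J|}$, we get
\[
\E\exp\Big(\lambda\sum_ja_jx(j)\Big)\le\E\prod_{j\in I}\cosh(\lambda c(1)a_j)\le\prod_j\big[1+p(\cosh(\lambda c(1)a_j)-1)\big].
\]
With $l=\log(1/p)$ we have $1+p(\cosh s-1)\le e^{s^2/l}$. Indeed, for $|s|\ge l$ the left hand side is at most $e^{|s|}$. For $|s|\le l$ we have $p(\cosh s-1)\le p(\cosh l-1)s^2/l^2\le s^2/(2l^2)$. So the proxy is at most $2c(1)^2B\eps^2/l=c(1)^2B\eps^2/\ell_S$.
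\end{proof}

\begin{lemma}\label{lem:conc}
Fix a dictionary $\Psi$, a unit vector $v$ and $0<\eta\le1/2$. Assume that $N\ge16VL/\eta^2$ and that thresholding fails with probability at most $\eta^2/(16V)$. Then \eqref{c1} and \eqref{c2} hold for all $k$, except with probability $8Ke^{-L}$.
\end{lemma}

\begin{proof}
Define $\hat\alpha_k$ and $\xi_k\perp\psi_k$ by the identity in \eqref{c1}, and consider the oracle summand
\[
Z=\kappa^{-1}\big[Q_I+P(\psi_k)\big]y\,\sigma(k)\chi(k\in I).
\]
For $k\in I$ the operator in brackets is an orthogonal projection. Since $\kappa\le p$, we get $\|Z\|_2\le\sqrt{B+1}/\kappa\le V$ and $\E\|Z\|_2^2\le V$. The actual summands of $\kappa^{-1}\bar\psi_k$ are bounded by $V$ as well, and they equal the oracle summands unless thresholding fails.

By Theorem~\ref{th:bern} the fraction of signals for which thresholding fails is at most $5\eta^2/(16V)$. So the actual mean and the oracle mean differ by at most $5\eta^2/8$. By \eqref{mean} we have $\E Z=\alpha_k\psi_k+q_k$, and by Theorem~\ref{th:bern} the oracle mean is within $\eta/2+\eta^2/8$ of this vector. This gives \eqref{c1}.

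The component of $Z$ orthogonal to $\psi_k$ is $\kappa^{-1}Q_Iy\,\sigma(k)\chi(k\in I)$. Its inner product with a unit vector $u$ is bounded by $V$ and has second moment at most $V\E_k\|Q_Iu\|_2^2$. Applying Theorem~\ref{th:bern} to this scalar and adding $5\eta^2/8$ gives \eqref{c2}. In total we have used Theorem~\ref{th:bern} $3K+1$ times.
\end{proof}

The last lemma shows that errors in the atoms remain visible in the residuals, however badly conditioned $\Psi_I$ is.

\begin{lemma}\label{lem:res}
Let $\Phi$ be admissible, and let $\alpha_k>0$ and $\omega_k\le1/10$ for all $k$.
\begin{itemize}
\item[(a)] We have $\displaystyle\frac1K\sum_kf_k\ge\frac{0.3\,F}{2+SF}$.
\item[(b)] If $SF\le1/100$, then $f_k\ge\omega_k^2/7$ for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W_I=\sum_{j\in I}\omega_j^2$. Since $z_k\perp\phi_k$, condition \eqref{adm} gives
\begin{equation}\label{zk}
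\E_k\|\Phi_I^\star z_k\|_2^2=\frac{S-1}{K-1}\|\Phi^\star z_k\|_2^2\le pB\le\frac1{98}.
\end{equation}

(a) We may assume $F>0$. Set $U_I=\|Q(\Phi_I)\Psi_I\|_F^2=\sum_{j\in I}\omega_j^2\|Q(\Phi_I)z_j\|_2^2$ if $I$ is well conditioned, and $U_I=0$ otherwise. For well conditioned $I$ the matrix $\Phi_I$ has rank $S$, while $\Psi_I$ has rank at most $S$. Hence
\[
\tfrac43\|Q_I\Phi_I\|_F^2\ge\|Q_IP(\Phi_I)\|_F^2=S-\tr\big(P(\Psi_I)P(\Phi_I)\big)\ge\|Q(\Phi_I)P(\Psi_I)\|_F^2\ge\frac{U_I}{\|\Psi_I\|_{2,2}^2}.
\]
Moreover $\|\Psi_I\|_{2,2}^2\le(\sqrt{5/4}+\sqrt{W_I})^2\le\frac94(1+W_I)$. Taking expectations and applying Cauchy-Schwarz, we obtain
\[
\frac SK\sum_kf_k=\E\|Q_I\Phi_I\|_F^2\ge\frac13\,\E\frac{U_I}{1+W_I}\ge\frac{(\E U_I)^2}{3\,\E\big(U_I(1+W_I)\big)} .
\]
On well conditioned sets $\|P(\Phi_I)z_k\|_2^2\le\frac43\|\Phi_I^\star z_k\|_2^2$. So by \eqref{adm} and \eqref{zk},
\[
\E U_I\ge SF\Big(1-\frac1{96}-\frac4{3\cdot98}\Big)\ge0.97\,SF .
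\]
Further $U_I\le W_I$, $\E W_I=SF$ and $\E W_I^2\le SF+(SF)^2$, so $\E(U_I(1+W_I))\le SF(2+SF)$. This proves (a).

(b) We have $\E_kW_I\le\omega_k^2+SF\le1/50$. By \eqref{adm}, \eqref{zk} and Markov's inequality, with $\P_k$-probability at least $1-\frac1{96}-\frac{16}{50}-\frac{16}{98}>\frac12$ the set $I$ is well conditioned and satisfies $W_I\le1/16$ and $\|\Phi_I^\star z_k\|_2\le1/4$.

For such $I$ the smallest singular value of $\Psi_I$ is at least $\sqrt{0.75\cdot0.99}-1/4\ge0.6$, and $\|\Psi_I^\star z_k\|_2\le\|\Phi_I^\star z_k\|_2+\sqrt{W_I}\le1/2$. Thus $\|P(\Psi_I)z_k\|_2\le5/6$. From $Q_I\psi_k=0$ we get $Q_I\phi_k=-(\omega_k/\alpha_k)Q_Iz_k$, and therefore $f_k\ge\frac12\cdot\frac{11}{36}\,\omega_k^2\ge\omega_k^2/7$.
\end{proof}

\end{document}
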